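# Continuity as a Constraint Qualification for the Generic Nonlinear Bilevel Programming Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimality conditions for the bilevel programming problem (BLPP) usually require the marginal function of the second level to be Lipschitz, and a constraint qualification is imposed for this purpose. The existence of solutions calls only for continuity. We prove that the two requirements coincide for generic data, in all dimensions. The second level has bounded feasible sets, and its data are either of class $C^k$, $2\le k\le\infty$, or polynomials with common degree bounds. Generic means residual, and also of full measure in the polynomial case.

On every open set where a generic marginal function is finite and continuous, it is locally Lipschitz, the second level has a locally uniform exact penalty, and the generalized gradient is estimated by bounded second-order multipliers. This covers open sets of problems that violate both the Mangasarian–Fromovitz qualification and Rockafellar's second-order qualification. Two companion results hold under the same restrictions. A continuous optimal response forces uniqueness, the Mangasarian–Fromovitz qualification and the strong second-order condition. Continuity of a nonempty feasible set is equivalent to an index condition and to a square root error bound. First-order optimality conditions follow for generic BLPPs with a continuous response, and for generic partially calm or min-max problems with a continuous marginal function.

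**Keywords:** bilevel programming; marginal function; constraint qualification; exact penalty; genericity.

## RÉSUMÉ

Nous considérons des problèmes bi-niveaux dont le second niveau a des domaines réalisables bornés et des données génériques, de classe au moins $C^2$ ou polynomiales. Sur tout ouvert où la fonction marginale est finie et continue, elle est localement lipschitzienne, sans autre qualification des contraintes. Nous caractérisons de même la continuité de la réponse optimale et celle du domaine réalisable.

**Mots-clés:** programmation bi-niveau; fonction marginale; pénalité exacte; généricité.

## 1 Introduction

In the bilevel programming problem, a leader chooses $x$ and a follower answers with an optimal solution $y$ of a problem that depends on $x$:

$$
(BLPP)\qquad \min_{x,y}\ F(x,y)\quad \text{s.t.}\quad y\in\arg\min_z\{f(x,z)\mid g(x,z)\in K\}.
$$

The cone $K$ encodes equality and inequality constraints. Chen and Florian (1991) replace the second level by its constraints and the equation $f(x,y)=v(x)$, where $v$ is its marginal (optimal value) function. Their analysis needs $v$ to be Lipschitz, with a generalized gradient described by multipliers. It also needs a qualification for the new equation. Ye and Zhu (1995) show that the usual qualifications fail for that equation and introduce partial calmness in their place. The present paper is mainly concerned with the first requirement.

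Many sufficient conditions for it are known. Gauvin and Dubeau (1982) use the Mangasarian–Fromovitz constraint qualification (MFCQ), Janin (1984) uses constant rank, and Guo et al. (2014) use weaker first-order conditions. Rockafellar (1984) uses a second-order qualification, which is the one adopted by Chen and Florian. Some assumption is necessary, since the marginal function of a polynomial program can jump or behave like $x^{1/3}$.

Genericity results justify such assumptions at a fixed parameter or at almost every parameter (Spingarn and Rockafellar (1979), Daniilidis and Pang (2011), Bolte, Hochart and Pauwels (2018)). This is not enough for the BLPP, because the leader can choose the exceptional parameters. Jiang et al. (2026) discuss the status of these regularity assumptions in bilevel optimization. With one leader variable, the classification of Jongen, Jonker and Twilt (1986) lists all generic degeneracies, and Jongen and Shikhman (2012) and Ke et al. (2022) apply it to the BLPP. Jongen and Shikhman also describe the obstacles to extending this approach to higher dimensions.

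Our aim is to identify the weakest hypotheses on a generic second level, in all dimensions. For the data specified in Section 2, and for every open set $U$ of leader decisions on which the follower is feasible, we prove the following.

1. The marginal function is locally Lipschitz on $U$ if and only if it is continuous on $U$. Equivalently, the feasible region of the BLPP is closed over $U$.
2. The follower has a continuous optimal response on $U$ if and only if, for every $x\in U$, the response is unique and satisfies MFCQ and the strong second-order condition.
3. The follower's feasible set varies continuously on $U$ if and only if an explicit second-order index condition holds at all its points.

These statements leave no exceptional points in $U$, and their proofs need no classification of singularities. The main observation is that, if the penalty parameter $\rho$ is not exact, adding $1/\rho$ times the suitably shifted objective to the constraints makes the optimal value jump. A further small change makes the jump persist under all small perturbations.

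Section 2 fixes the setting and constructs the generic data. Section 3 proves the first statement and estimates the generalized gradient. Section 4 proves the second and derives optimality conditions. Section 5 proves the third and treats the min-max problem. Section 6 discusses the limits of the results.

## 2 Preliminaries and Problem Formulation

Let $X\subset\mathbf R^n$ and $Y\subset\mathbf R^m$ be closed balls, and let $K=\{0\}^q\times(-\infty,0]^{p-q}$ with $q\le m$. The second level data $\theta=(f,g):X\times Y\to\mathbf R\times\mathbf R^p$ belong to one of two spaces.

- **(A)** All components are of class $C^k$, for a fixed $2\le k\le\infty$, with the $C^k$ topology.
- **(B)** All components are polynomials of degree at most $d_x$ in $x$ and at most $d_y$ in $y$, for fixed $d_x\ge1$ and $d_y\ge2$.

Let $\Theta$ be the open set of data for which $g(x,y)\notin K$ whenever $y\in\partial Y$. Thus $Y$ serves only to bound the feasible sets. The letter $U$ always denotes an open subset of the interior of $X$.

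Let $E$ be the corresponding space of problems $e=(f,g)$ in the variable $y$ alone, with the same boundary condition. For $e\in E$, write

$$
Y(e)=\{y\in Y\mid g(y)\in K\},\qquad v(e)=\min_{Y(e)}f,\qquad O(e)=\arg\min_{Y(e)}f,
$$

with $v(e)=+\infty$ if $Y(e)=\emptyset$. The problem $\theta_x=\theta(x,\cdot)\in E$ depends continuously on $(\theta,x)$. We abbreviate $Y(\theta_x)$, $v(\theta_x)$ and $O(\theta_x)$ to $Y(x)$, $v(x)$ and $O(x)$. The feasible region of the BLPP is

$$
\overline S=\{(x,y)\mid y\in O(x)\}.
$$

By compactness, $Y(\cdot)$ is upper semicontinuous (u.s.c.) and $v$ is lower semicontinuous (l.s.c.). The map $O$ is u.s.c. wherever $v$ is finite and continuous (Hogan, 1973). The next elementary fact explains why continuity of $v$ is a natural minimal requirement.

**Proposition 1** *Let $Y(x)\ne\emptyset$ on $U$. The following are equivalent:*

*(a) $v$ is continuous on $U$;*

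*(b) $\overline S\cap(U\times Y)$ is closed in $U\times Y$;*

*(c) for every closed ball $C\subset U$ and every smooth $F$, the BLPP with the constraint $x\in C$ has a solution.*

**Proof.** Since $\overline S$ is given by $g\in K$ and $f=v$, (a) implies (b). Suppose (b) holds, $x^j\to x\in U$ and $y^j\in O(x^j)$. Every cluster point of $y^j$ lies in $O(x)$, so $v(x^j)\to v(x)$. This gives (a).

Compactness shows that (b) implies (c). If (b) fails at a limit point $(x_0,y_0)$, centre $C$ at $x_0$ and let $F$ be the squared distance to $(x_0,y_0)$. The infimum is not attained. □

**Penalties.** Put $r=g-\operatorname{proj}_K g$ and $\gamma=|r|=\operatorname{dist}(g,K)$, with the Euclidean norm. A parameter $\rho>0$ is *exact* for $e$ if

$$
v(e)=\min_{y\in Y}\{f(y)+\rho\gamma(y)\}.\tag{1}
$$

The right side is finite and never exceeds the left. If $\rho$ is exact for $e'$ and $e''$, then

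$$
|v(e')-v(e'')|\le\|f'-f''\|_\infty+\rho\|g'-g''\|_\infty.\tag{2}
$$

For the relation between exact penalties and calmness, see Clarke (1983) and Burke (1991).

**Multipliers.** At a feasible point, let $I=\{i\mid g_i=0\}$ and $l=f+\pi^Tg$. A vector $\pi$ is *admissible* if $\pi_i\ge0$ for $i>q$ and $\pi_i=0$ for $i\notin I$. The set $\Pi^1$ consists of the admissible $\pi$ with $\nabla_yl=0$. A feasible point with $\Pi^1\neq\emptyset$ is a *KKT point*.

Following Rockafellar (1984), a multiplier $\pi\in\Pi^1(x,y)$ belongs to $\Pi^2(x,y)$ if $\nabla^2_{yy}l(x,y;\pi)$ is positive semidefinite on some limit of subspaces $\ker\nabla_yg_I(x^j,y^j)$, where $(x^j,y^j)\to(x,y)$. The singular sets $\Pi^1_0$ and $\Pi^2_0$ are obtained by replacing $l$ with $\pi^Tg$. MFCQ means $\Pi^1_0=\{0\}$, and Rockafellar's qualification means $\Pi^2_0=\{0\}$.

Let $J(\pi)=\{i\mid i\le q\text{ or }\pi_i>0\}$. The *strong second-order condition* requires $\nabla^2_{yy}l$ to be positive definite on $\ker\nabla_yg_{J(\pi)}$ for every $\pi\in\Pi^1$.

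**Persistent discontinuities.** A *gate* is a triple $(W,W^-,W^+)$ of open subsets of $E$, of one of the three types below. Here $t\in\mathbf R$, $1\le i\le m$, and $B$ is an open ball in $\mathbf R^m$. The set $E_0$ consists of the problems near which $v$ is finite and continuous.

| Type | $W$ | $W^-$ | $W^+$ |
|---|---|---|---|
| 1 | $f\ne t$ on $Y(e)$ | interior of $\{v(e)<t\}$ | $v(e)>t$ |
| 2 | $e\in E_0$, $y_i\ne t$ on $O(e)$ | $e\in E_0$, $y_i<t$ on $O(e)$ | $e\in E_0$, $y_i>t$ on $O(e)$ |
| 3 | $Y(e)\cap\partial B=\emptyset$ | interior of $\{Y(e)\cap B\ne\emptyset\}$ | $Y(e)\cap\overline B=\emptyset$ |

Openness follows from the semicontinuity properties above. Every gate satisfies

$$
W\subset\overline{W^-}\cup\overline{W^+}.\tag{3}
$$

For type 2, this is seen by adding $\epsilon|y-y^*|^2$ to $f$, where $y^*\in O(e)$.

For the other types, let $y^*\in Y(e)$. An arbitrarily small affine change of $g$ makes the inequalities strict at $y^*$, preserves the equalities there, and makes their gradients independent. By the implicit function theorem, all problems close to the modified one have feasible points close to $y^*$. Hence, for types 1 and 3 respectively,

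$$
\{v(e)<t\}\subset\overline{W^-},\qquad \{Y(e)\cap B\neq\emptyset\}\subset\overline{W^-}.\tag{4}
$$

This proves (3).

We say that $\theta$ *crosses* a gate in $U$ if there is a segment in $U$ along which $\theta_x\in W$, with $\theta_x\in W^-$ at one end and $\theta_x\in W^+$ at the other. Since a segment is connected, a crossing has the following consequences.

- For type 1, $v$ is not both finite and continuous on $U$, because it skips the value $t$.
- For type 2, $O$ has no continuous selection on $U$.
- For type 3, $Y(\cdot)$ is not l.s.c. on $U$. Otherwise $\{x\mid Y(x)\cap B\ne\emptyset\}$ would be both open and closed in the segment.

A *wall problem* of a given type is an element of $W\cap\overline{W^-}\cap\overline{W^+}$ for some gate of that type.

**Proposition 2** *Fix a type, and let $\mathcal A(U)$ be the set of data that cross a gate of this type in $U$. Then $\mathcal A(U)$ is open. If $x_0\in U$ and $\theta_{x_0}$ is a limit of wall problems of this type, then $\theta\in\overline{\mathcal A(U)}$.*

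**Proof.** Openness follows from the compactness of a segment.

Suppose first that $\theta_{x_0}$ is itself a wall problem. Choose $x_1\ne x_0$ such that $[x_0,x_1]\subset U$ and $\theta_x\in W$ on this segment. By (3), we may assume that $\theta_{x_1}\in\overline{W^+}$, the other case being symmetric. There are arbitrarily small functions $\eta_0,\eta_1$ of $y$ with

$$
\theta_{x_0}+\eta_0\in W^-,\qquad \theta_{x_1}+\eta_1\in W^+.
$$

Fix an affine function $\chi$ with $\chi(x_0)=0$ and $\chi(x_1)=1$. The data

$$
\theta+(1-\chi(x))\eta_0(y)+\chi(x)\eta_1(y)
$$

belong to the same class and tend to $\theta$ as $\eta_0,\eta_1\to0$. They eventually stay in $W$ along the segment, so they cross the gate.

If wall problems $e_j$ tend to $\theta_{x_0}$, apply this argument to $\theta+(e_j-\theta_{x_0})$. □

We can now construct the generic data. The first part is a category argument in the manner of Fort (1951). The second is a known property of KKT systems (Scholtes and Stöhr (2001), Allende and Still (2013)) and is used only in Theorem 4.

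**Proposition 3** *There is a residual set $\mathcal G\subset\Theta$, of full Lebesgue measure in case (B), whose elements have the following properties.*

*(G1) For every $U$ and every type, if $\theta$ crosses no gate of that type in $U$, then no $\theta_x$ with $x\in U$ is a limit of wall problems of that type.*

*(G2) At every KKT point and for every $\pi\in\Pi^1$, the following functions have linearly independent gradients with respect to $(x,y,\pi)$: the components of $\nabla_yl$, the $g_i$ with $i\in I$, and the $\pi_i$ with $i\notin J(\pi)$.*

**Proof.** Remove the boundaries of the sets $\mathcal A(U')$, for the three types and all open balls $U'\subset X$ with rational centre and radius. These boundaries are closed and nowhere dense. Let $\theta$ be outside them, and suppose that $\theta_x$ is a limit of wall problems for some $x\in U$. Choose $U'$ with $x\in U'\subset U$. Proposition 2 gives $\theta\in\overline{\mathcal A(U')}$, hence $\theta\in\mathcal A(U')$. This proves (G1).

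Next fix index sets $I,Z$ and an integer $\nu$. Consider the map $(x,y,\pi)\mapsto(\nabla_yl,g_I)$ restricted to $\pi_Z=0$. Remove the closed set of data for which this map has a zero with $|\pi|\le\nu$ at which its derivative is not surjective. Polynomial data are dense. Adding a linear function of $y$ to $f$ and constants to $g$ translates the map by an arbitrary vector. By Sard's theorem, the removed set therefore has empty interior. Doing this for all $I,Z,\nu$ gives (G2).

In case (B), each of the countably many removed sets is semialgebraic by the Tarski–Seidenberg theorem. A nowhere dense semialgebraic set has measure zero. □

From now on, *generic* means belonging to $\mathcal G$. No genericity is required of $F$.

## 3 Lipschitz Continuity of the Marginal Function $v(x)$

The following proposition turns the failure of a penalty into a jump.

**Proposition 4** *Suppose that $\rho$ is not exact for $e=(f,g)$. Let $y^*$ minimize $f+\rho\gamma$ on $Y$, with value $c$, and put*

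$$
u=\frac{r(y^*)}{\gamma(y^*)},\qquad e_s=\Big(f,\ g+\frac{f-s}{\rho}\,u\Big).\tag{5}
$$

*If $e_c\in E$, then $e_c$ is a wall problem of type 1.*

**Proof.** Since $c<v(e)$, the point $y^*$ is infeasible for $e$. Thus $u$ is a well-defined unit vector, and $f(y^*)=c-\rho\gamma(y^*)<c$. The constraint function of $e_c$ takes the value $g(y^*)-r(y^*)\in K$ at $y^*$. Hence $y^*\in Y(e_c)$.

No point of $Y(e_c)$ has $f=c$, because such a point would be feasible for $e$. The set $f(Y(e_c))$ is compact, so it also omits some $t$ with $f(y^*)<t<c$. For the gate of type 1 at this level, we have $e_c\in W$. By (4), we also have $e_c\in\overline{W^-}$.

Now let $t<s<c$. If $y\in Y(e_s)$ and $f(y)\le s$, then (5) gives $\gamma(y)\le(s-f(y))/\rho$. This means that

$$
f(y)+\rho\gamma(y)\le s<c,
$$

which contradicts the definition of $c$. Therefore $v(e_s)>t$. Letting $s\uparrow c$ shows that $e_c\in\overline{W^+}$. □

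The main result follows.

**Theorem 1** *Let $\theta$ be generic and $Y(x)\ne\emptyset$ on $U$. The following are equivalent:*

*(a) $v$ is continuous on $U$;*

*(b) $v$ is locally Lipschitz on $U$;*

*(c) for every $x\in U$, one parameter $\rho$ is exact for all problems in a neighbourhood of $\theta_x$ in $E$.*

*They are also equivalent to the closedness and solvability properties of Proposition 1.*

**Proof.** By (2), (c) implies (b), and (b) implies (a).

Assume (a), and suppose that (c) fails at $e=\theta_x$. There are then $e_j=(f_j,g^j)\to e$ and $\rho_j\to\infty$ such that $\rho_j$ is not exact for $e_j$. Let $c_j=\min_Y(f_j+\rho_j\gamma_j)$, and fix $\bar y\in Y(e)$. We have

$$
\frac{\min_Y f_j}{\rho_j}\le\frac{c_j}{\rho_j}\le\frac{f_j(\bar y)}{\rho_j}+\gamma_j(\bar y),
$$

so $c_j/\rho_j\to0$. Consequently, the perturbations $(f_j-c_j)u_j/\rho_j$ in (5) tend to zero in the topology of $E$. In case (B), they also respect the degree bound.

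The perturbed problems lie in the open set $E$ for large $j$. By Proposition 4, $e$ is a limit of wall problems of type 1. By (G1), $\theta$ crosses a gate of type 1 in $U$. This contradicts (a). □

Genericity cannot be omitted. For $f=y$ with the constraints $x-y^3\le0$ and $y^2\le1$, we have $v(x)=x^{1/3}$ near zero. Adding $\epsilon f$ to the first constraint gives $y^3-\epsilon y\ge x$. The least solution of this inequality jumps when $x$ passes the local maximum value of the cubic. Proposition 4 is the general form of this mechanism.

For one fixed $U$, the proof needs only that $\theta\notin\partial\mathcal A(U)$. The equivalences then hold on an open and dense set of data.

Proposition 4 also has a quantitative consequence that requires no genericity. It is a nonconvex analogue of Renegar's (1994) bound on dual solutions in terms of the distance to infeasibility.

**Corollary 1** *Consider case (A) with $k<\infty$, using the maximum of the supremum norms of the derivatives of orders $0,\dots,k$. Suppose that the open ball of radius $\delta$ about $e=(f,g)$ lies in $E_0$. Then every $\rho>2\|f\|/\delta$ is exact for $e$.*

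**Proof.** Otherwise $\min_Yf\le c<v(e)\le\max_Yf$ in Proposition 4. Hence $\|e_c-e\|\le2\|f\|/\rho<\delta$. But $v$ is discontinuous at every wall problem of type 1. □

The next estimate is the one Chen and Florian derive under the assumption $\Pi^2_0=\{0\}$. For generic data, continuity replaces that assumption.

**Theorem 2** *Let $\theta$ be generic, let $v$ be finite and continuous on $U$, and let $x_0\in U$. Take $\rho$ from Theorem 1(c) at $x_0$. Then every $y\in O(x_0)$ has a multiplier $\pi\in\Pi^2(x_0,y)$ with $|\pi|\le2\rho$, and the Clarke generalized gradient satisfies*

$$
\partial v(x_0)\subset\operatorname{co}\{\nabla_xl(x_0,y;\pi)\mid y\in O(x_0),\ \pi\in\Pi^2(x_0,y),\ |\pi|\le2\rho\}.\tag{6}
$$

**Proof.** We use the classical quadratic penalty. For $x$ near $x_0$, put

$$
v_j(x)=\min_{y\in Y}\Big\{f(x,y)+\frac j2\gamma(x,y)^2\Big\}.
$$

At a minimizer $y$, exactness gives

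$$
f+\frac j2\gamma^2\le v(x)\le f+\rho\gamma.\tag{7}
$$

Hence $\pi=jr(x,y)$ satisfies $|\pi|\le2\rho$, and $0\le v(x)-v_j(x)\le\rho^2/(2j)$.

Let $\Omega$ be the compact set of limits of such pairs $(y^\nu,\pi^\nu)$ as $j_\nu\to\infty$ and $x^\nu\to x_0$. Take $(y,\pi)\in\Omega$, and let $I$ be the active set at $(x_0,y)$. By (7), $y\in O(x_0)$. Thus $y^\nu$ is eventually interior to $Y$, and $\nabla_yl(x^\nu,y^\nu;\pi^\nu)=0$. The formula for $\pi^\nu$ shows that $\pi$ is admissible, so $\pi\in\Pi^1(x_0,y)$.

Let $J$ consist of the equality indices and the indices with $g_i(x^\nu,y^\nu)\ge0$. Eventually $J\subset I$. Near $y^\nu$ we have $\gamma\le|g_J|$, with equality at $y^\nu$. Therefore $y^\nu$ locally minimizes the $C^2$ function $f+\frac{j_\nu}2|g_J|^2$. It follows that $\nabla^2_{yy}l(x^\nu,y^\nu;\pi^\nu)$ is positive semidefinite on $\ker\nabla_yg_I(x^\nu,y^\nu)$. A subsequence of these subspaces converges, so $\pi\in\Pi^2(x_0,y)$.

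Fix a direction $d$ and $\epsilon>0$, and let $\sigma=\max_\Omega d^T\nabla_xl(x_0,y;\pi)$. For large $j$ and $x$ near $x_0$, every minimizing pair satisfies $d^T\nabla_xl(x,y;\pi)\le\sigma+\epsilon$. Keeping $y$ fixed in the definition of $v_j$ bounds its upper Dini derivative in direction $d$ by the same number. Hence

$$
v_j(x+td)-v_j(x)\le t(\sigma+\epsilon)
$$

for $x$ near $x_0$ and small $t>0$, uniformly in large $j$. Letting $j\to\infty$ and then $\epsilon\downarrow0$ shows that the Clarke derivative $v^0(x_0;d)$ is at most $\sigma$. This proves (6).

Finally, fix $y_0\in O(x_0)$ and add $|y-y_0|^4$ to the penalized objective at $x=x_0$. The analogue of (7) gives $j\gamma\le2\rho$ and $|y-y_0|^4\le2\rho^2/j$ at its minimizers. These tend to $y_0$, and the first two derivatives of the added term tend to zero. The same limiting argument yields the required multiplier at $y_0$. □

## 4 First-order Optimality Conditions for the Generic BLPP

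We first determine what a continuous response of the follower implies.

**Proposition 5** *Every $e\in E_0$ with more than one optimal solution is a limit of wall problems of type 2.*

**Proof.** Choose two solutions whose $i$-th coordinates are $t-a$ and $t+a$, with $a>0$. Let $D$ be the diameter of $Y$. For small $\epsilon>0$ and $|\tau|\le\epsilon D$, define $e_\tau\in E_0$ by adding

$$
-\epsilon(y_i-t)^2+\tau(y_i-t)\tag{8}
$$

to $f$. The new objective has average value $v(e)-\epsilon a^2$ at the two chosen points. Hence (8) is negative at every solution of $e_\tau$.

It follows that all $e_\tau$ lie in $W$, that $e_{\epsilon D}\in W^-$, and that $e_{-\epsilon D}\in W^+$. By (3) and connectedness, some $e_\tau$ lies in $\overline{W^-}\cap\overline{W^+}$. Let $\epsilon\downarrow0$. □

The next proposition is close to Kojima's (1980) characterization of strong stability and to the theory of full stability (Levy, Poliquin and Rockafellar (2000), Benko and Rockafellar (2026)). Its hypothesis concerns only global solutions and does not include MFCQ, so we give a direct proof.

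**Proposition 6** *Suppose that, throughout a neighbourhood of $e$, the parameter $\rho$ is exact and every problem has a unique solution. Let $\bar y$ solve $e$. Then:*

*(i) MFCQ holds at $\bar y$;*

*(ii) for $(e',z)$ close to $(e,\bar y)$, if $z$ is a KKT point of $e'$, then $z$ solves $e'$;*

*(iii) the strong second-order condition holds at $\bar y$;*

*(iv) there is $L$ such that the solutions $z',z''$ of problems $e',e''$ close to $e$ satisfy $|z'-z''|^2\le L\|e'-e''\|_\infty$.*

**Proof.** Choose $\beta>0$ such that adding $b^Ty$ to the objective, with $|b|\le\beta$, keeps every $e'=(f',g')$ close to $e$ in the given neighbourhood. For $z\in Y$, define

$$
V(b)=\min_{y\in Y(e')}\{f'(y)+b^T(y-z)\}.
$$

For $|b|\le\beta$, the minimizer $y(b)$ is unique. By Danskin's formula, the concave function $V$ is differentiable there, with gradient $y(b)-z$.

(i) Suppose that $\pi\in\Pi_0^1$ and $|\pi|=1$. Take $e'=(f,g+\epsilon\pi)$ and $z=\bar y$. Let $b$ maximize $V$ on $|b|\le\beta$. The first-order condition gives $b^T(y(b)-\bar y)=\beta|y(b)-\bar y|$. Exactness for the perturbed problem, evaluated at $\bar y$, gives

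$$
f(y(b))+\beta|y(b)-\bar y|=V(b)\le f(\bar y)+\rho\epsilon.
$$

Exactness for $e$, evaluated at $y(b)$, gives $f(y(b))\ge f(\bar y)-\rho\epsilon$. Thus $|y(b)-\bar y|\le2\rho\epsilon/\beta$. Since $\pi^Tg$ and its gradient vanish at $\bar y$, feasibility of $y(b)$ yields

$$
0\ge\pi^T\big(g(y(b))+\epsilon\pi\big)=\epsilon+O(\epsilon^2).
$$

This is impossible for small $\epsilon>0$.

(ii) By (i), the multipliers of KKT points $z$ are bounded for $(e',z)$ near $(e,\bar y)$. Taylor's formula for the Lagrangean gives a fixed $R>0$ such that

$$
f'(y)\ge f'(z)-R|y-z|^2\qquad\text{for all }y\in Y(e').\tag{9}
$$

Maximize $V(b)-|b|^2/(4R)$ on $|b|\le\beta$. Since $z$ is feasible, $V(b)\le f'(z)$. By (2), we have $V(0)>f'(z)-\beta^2/(4R)$ when $(e',z)$ is close enough to $(e,\bar y)$. The maximizer is therefore interior, and $b=2R(y(b)-z)$. By (9),

$$
f'(z)\ge V(b)=f'(y(b))+2R|y(b)-z|^2\ge f'(z)+R|y(b)-z|^2.
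$$

Hence $y(b)=z$ and $b=0$, so $z$ solves $e'$.

(iii) By MFCQ, $\Pi^1$ is a nonempty polytope. At a vertex $\pi$, the gradients indexed by $J(\pi)$ are independent. Subtract a small positive constant from every other constraint, and subtract $\delta|y-\bar y|^2$ from $f$, with $\delta>0$ small. The point $\bar y$ remains a KKT point, so it solves the new problem by (ii). Its active gradients are now independent. The second-order necessary condition gives

$$
w^T\nabla^2_{yy}l(\bar y;\pi)w\ge2\delta|w|^2\qquad\text{for }w\in\ker\nabla g_{J(\pi)}.
$$

An arbitrary multiplier is a convex combination of vertices with positive weights. Its subspace is contained in each of theirs, which proves (iii).

(iv) For $e'$ near $e$, the solution $z'$ is near $\bar y$ and is a KKT point by MFCQ. It remains a KKT point when $\delta|y-z'|^2$ is subtracted from $f'$. For a fixed small $\delta>0$, (ii) and exactness give

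$$
f'(y)+\rho\gamma'(y)\ge v(e')+\delta|y-z'|^2\qquad\text{for all }y\in Y.
$$

Put $y=z''$ and use (2). Then $\delta|z''-z'|^2\le2(1+\rho)\|e'-e''\|_\infty$. □

**Theorem 3** *For generic $\theta$, the following are equivalent:*

*(a) $O$ has a continuous selection on $U$;*

*(b) for every $x\in U$, $O(x)$ is a single point at which MFCQ and the strong second-order condition hold;*

*(c) $O$ is single-valued and locally Hölder continuous with exponent $1/2$ on $U$.*

*In this case, near each of its points over $U$, the region $\overline S$ coincides with the set of KKT points of the second level.*

**Proof.** Assume (a), and let $x\in U$. Then $v$ is finite and continuous on $U$. By Theorem 1, one parameter is exact on a neighbourhood of $\theta_x$, and in particular $\theta_x\in E_0$. No gate of type 2 is crossed in $U$. By (G1) and Proposition 5, all problems in a smaller neighbourhood have unique solutions. Proposition 6 now gives (b), (c) and the last assertion.

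Clearly (c) implies (a). Under (b), MFCQ provides feasible points converging to the solution at $x$ as the parameter tends to $x$. Thus $v$ is u.s.c., and hence continuous. The single-valued map $O$ is then u.s.c., which gives (a). □

Chen and Florian state an exact formula for $\partial v$ under three hypotheses: Rockafellar's qualification, the existence of augmentable multipliers, and lower semicontinuity of $O$. For generic data, a continuous selection near the point is enough.

**Corollary 2** *Let $\theta$ be generic and let $y(\cdot)$ be a continuous selection of $O$ on $U$. For $x_0\in U$ and $y_0=y(x_0)$,*

$$
\partial v(x_0)=\{\nabla_xl(x_0,y_0;\pi)\mid\pi\in\Pi^1(x_0,y_0)\}.
$$

**Proof.** One inclusion follows from (6), uniqueness of $y_0$, and convexity of $\Pi^1$.

For the other, fix $\pi\in\Pi^1$ and put $\Phi=l+R|g_{J(\pi)}|^2$. By Theorem 3(b), $\nabla^2_{yy}\Phi(x_0,y_0)$ is positive definite for large $R$. Moreover, $\nabla_y\Phi(x_0,y_0)=0$, and $f\ge\Phi$ at feasible points near $(x_0,y_0)$. Taylor's formula gives, for some constant $L$,

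$$
v(x)\ge\Phi(x,y(x))\ge v(x_0)+\nabla_xl(x_0,y_0;\pi)^T(x-x_0)-L|x-x_0|^2.
$$

Hence $\nabla_xl(x_0,y_0;\pi)\in\partial v(x_0)$. □

We now obtain two standard forms of optimality conditions, with continuity in place of the usual assumptions on the second level. As in Chen and Florian, first level constraints are omitted. We use the partial calmness of Ye and Zhu (1995) in its penalty form: for some $\alpha\ge0$, the point under consideration locally minimizes $F+\alpha(f-v)$ subject to $g\in K$.

**Theorem 4** *Let $\theta$ be generic, let $F$ be $C^1$, and let $(x_0,y_0)$ be a local solution of the BLPP with $x_0\in U$. Unmarked derivatives are evaluated at this point.*

*(i) Suppose that $v$ is finite and continuous on $U$ and that partial calmness holds. Then there are $\alpha\ge0$, an admissible $\mu$, and a vector $\xi$ in the right side of (6) such that*

$$
\nabla_xF+\alpha(\nabla_xf-\xi)+\nabla_xg^T\mu=0,\qquad \nabla_yF+\alpha\nabla_yf+\nabla_yg^T\mu=0.
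$$

*(ii) Suppose that $O$ has a continuous selection on $U$. Then $\Pi^1(x_0,y_0)\neq\emptyset$, and for each $\pi$ in this set there are $w\in\mathbf R^m$ and $\mu\in\mathbf R^p$ such that*

$$
\begin{aligned}
&\nabla_{(x,y)}\big[F+w^T\nabla_yl(\cdot,\cdot\,;\pi)+\mu^Tg\big]=0,\\
&\mu_i=0\quad(i\notin I),\qquad w^T\nabla_yg_i=0\quad(i\in J(\pi)),\\
&\mu_i\ge0,\quad w^T\nabla_yg_i\ge0\quad(i\in I\setminus J(\pi)).
\end{aligned}
$$

**Proof.** (i) By Theorem 2, $y_0$ is a KKT point. By (G2), the active constraints have independent gradients with respect to $(x,y)$. The function $F+\alpha(f-v)$ is locally Lipschitz by Theorem 1. Clarke's (1983) multiplier rule and (6) give the result.

(ii) By Theorem 3, each $(x_0,y_0,\pi)$ locally minimizes $F$ over the KKT system of the second level. Consider two branches of this system. For all $i\in I\setminus J(\pi)$, impose $g_i=0$, $\pi_i\ge0$ on the first branch, and $g_i\le0$, $\pi_i=0$ on the second. Both are ordinary nonlinear programs. They have the same active gradients, which are independent by (G2), so they have the same multipliers.

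Stationarity in $\pi_i$ shows that $w^T\nabla_yg_i$ vanishes for $i\in J(\pi)$ and otherwise equals the multiplier of the constraint on $\pi_i$. The first branch gives its sign, and the second gives the sign of $\mu_i$. □

**Example 1.** The exponent in Theorem 3 cannot be improved for generic data. Consider the following problem near $x=0$, of the kind introduced by Robinson (1982):

$$
\min\ y_2+\tfrac12y_1^2\quad\text{s.t.}\quad g_1=-y_2\le0,\quad g_2=x_1+x_2y_1-y_2\le0,\quad |y|^2\le1.
$$

At $x=0$, the unique solution $y=0$ satisfies MFCQ and the strong second-order condition. Under these two conditions, every $C^2$-close problem has exactly one nearby KKT point (Kojima, 1980). Its global solutions are nearby KKT points, so this point is its unique solution.

For any nearby data, the surface $g_1=g_2=0$ is a $C^2$ graph over $(x_2,y_1)$. On it, the equations $\det(\nabla_yf,\nabla_yg_i)=0$, $i=1,2$, define two curves of KKT points. These are $C^1$-close to $y_1=0$ and $y_1=-x_2$, so they cross transversally.

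At the crossing, $\nabla_yg_1$ and $\nabla_yg_2$ are parallel. Hence $\partial x_1/\partial y_1=0$ there on the graph. Move along both curves until $x_2$ has changed by $s$. The two solutions then differ by an amount of order $|s|$, while their parameters differ by $O(s^2)$.

## 5 Applications to Some Special BLPPs

### 5.1 The BLPP with a Continuous Feasible Set Map

The classical way to ensure continuity of $v$ is to assume continuity of $Y(\cdot)$. For generic data, this assumption has an exact pointwise test.

A feasible point satisfies the *index condition* if, for every nonzero $\pi\in\Pi^1_0$, the form $\nabla^2_{yy}(\pi^Tg)$ restricted to $\ker\nabla_yg_I$ has at least $|I|-\operatorname{rank}\nabla_yg_I$ negative eigenvalues. The condition fails precisely when there are a nonzero $\pi\in\Pi^1_0$ and a subspace $M$, possibly $\{0\}$, such that

$$
M\subset\ker\nabla_yg_I,\qquad m-\dim M\le|I|-1,\qquad \nabla^2_{yy}(\pi^Tg)\succeq0\ \text{ on }M.\tag{10}
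$$

For equalities, the index condition is the hypothesis of the second-order open mapping theorem of Agrachev and Sarychev (1996). Arutyunov (2000) obtains index estimates by penalization. Proposition 7 adapts these ideas, and our main concern here is the converse.

**Proposition 7** *Let $e=(f,g)$ be feasible and satisfy the index condition at all its feasible points. Then one parameter $\rho$ is exact for all problems $(\phi,g')$ with $g'$ close to $g$ and $\|\phi\|_{C^2}\le1$.*

**Proof.** Otherwise there are $g^j\to g$, $\rho_j\to\infty$, objectives $\phi_j$, and infeasible minimizers $y^j$ of $\phi_j/\rho_j+\gamma_j$. Comparison with a feasible point of $e$ gives $\gamma_j(y^j)\to0$. Passing to a subsequence, we may assume that $y^j\to\bar y\in Y(e)$ and that

$$
J=\{i\mid i\le q\text{ or }g^j_i(y^j)\ge0\}
$$

is constant. It is contained in the active set $I$ at $\bar y$.

As in Theorem 2, $y^j$ locally minimizes $\phi_j/\rho_j+|g^j_J|$, which is $C^2$ near $y^j$. Put $\pi^j=g^j_J(y^j)/|g^j_J(y^j)|$. We may assume that $\pi^j\to\pi$. By the first-order condition, $\pi$, extended by zeros, is a unit vector in $\Pi^1_0$.

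The subspace

$$
M_j=\{w\mid\nabla g^j_J(y^j)w\in\mathbf R\pi^j\}
$$

has codimension at most $|J|-1$. On it, the Hessian of $|g^j_J|$ equals that of $(\pi^j)^Tg^j_J$. By the second-order condition, $\nabla^2(\pi^Tg)(\bar y)$ is positive semidefinite on a subsequential limit $M'$ of the $M_j$.

For $w\in M'$, the vector $\nabla g_J(\bar y)w$ is both parallel and orthogonal to $\pi$, so it vanishes. Therefore $M=M'\cap\ker\nabla g_{I\setminus J}(\bar y)$ satisfies (10), a contradiction. □

**Proposition 8** *If the index condition fails at some $\bar y\in Y(e)$, then $e$ is a limit of wall problems of type 3.*

**Proof.** Take $\pi$ and $M$ as in (10), with $|\pi|=1$. We modify only the active constraints and suppress the subscript $I$. Put $A=\nabla g(\bar y)$ and fix a small $\delta>0$.

Choose a unit vector $\pi'$ near $\pi$ whose inequality components are all positive. The matrix $A-\pi'\pi'^TA$ is near $A$, vanishes on $M$, and has range in $\pi'^\perp$. Since $\dim M^\perp\le\dim\pi'^\perp$, it can be approximated by a matrix $A'$ with $\pi'^TA'=0$ and $\ker A'=M$. Define $e'$ by

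$$
g'(y)=g(y)+(A'-A)(y-\bar y)+\delta|y-\bar y|^2\pi'.
$$

If $\pi'$ is close enough to $\pi$, then $H=\nabla^2(\pi'^Tg')(\bar y)$ is positive definite on $M$. Such problems $e'$ can be taken arbitrarily close to $e$.

Suppose that $z=g'(\bar y+w)+\epsilon\pi'\in K$, where $\epsilon\ge0$. The choice of $\pi'$ gives $\pi'^Tz\le-\kappa|z|$ for a fixed $\kappa>0$. Hence

$$
\tfrac12w^THw+o(|w|^2)=\pi'^Tz-\epsilon\le-\kappa|z|-\epsilon.\tag{11}
$$

It follows that $|z|+\epsilon=O(|w|^2)$, and therefore $A'w=O(|w|^2)$. If such nonzero vectors $w$ tended to zero, a limit of $w/|w|$ would lie in $M$. By (11), the form $H$ would be nonpositive at this unit vector, which is impossible.

There is thus a ball $B$ about $\bar y$ such that, on $\overline B$, the only possibility is $w=0$. In that case (11) gives $\epsilon=0$. Consequently $Y(e')\cap\overline B=\{\bar y\}$, and adding $\epsilon\pi'$ to $g'$, with $\epsilon>0$, removes every feasible point in $\overline B$. Together with (4), this shows that $e'$ is a wall problem of type 3. □

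**Theorem 5** *Let $\theta$ be generic and $Y(x)\neq\emptyset$ on $U$. The following are equivalent:*

*(a) $Y(\cdot)$ is continuous on $U$;*

*(b) the index condition holds at every $y\in Y(x)$, for every $x\in U$;*

*(c) for every $C^2$ function $\phi$, the function $x\mapsto\min_{y\in Y(x)}\phi(x,y)$ is locally Lipschitz on $U$;*

*(d) for every compact $C\subset U$ there is $L$ such that*

$$
\operatorname{dist}(y,Y(x))\le L\,\gamma(x,y)^{1/2}\qquad\text{for all }(x,y)\in C\times Y.
$$

**Proof.** Under (a), no gate of type 3 is crossed in $U$. Thus (G1) and Proposition 8 give (b).

Under (b), Proposition 7 applies to every $C^2$ objective after scaling, and (2) gives (c). Apply it also to the objectives $z\mapsto|z-y|^2$, whose $C^2$ norms are uniformly bounded. Evaluating the penalized objective at $z=y$ gives (d) locally in $x$, and hence on $C$.

Condition (d) directly implies that $Y(\cdot)$ is l.s.c. So does (c), applied to the squared distance from a given feasible point. Since $Y(\cdot)$ is always u.s.c., each implies (a). □

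**Example 2.** Generic continuity implies neither MFCQ nor Rockafellar's qualification. For $|x|\le1/2$ and $Y=[-2,2]$, consider

$$
\min\ (y-x_2)^2\quad\text{s.t.}\quad g_1=x_1-y^2\le0,\quad g_2=y^2-1\le0.
$$

Nonzero singular multipliers occur only at $x_1=y=0$, where the index condition holds. By Proposition 7 and compactness, all nearby data have Lipschitz marginal functions and continuous feasible set maps.

The system $\partial_yf=\partial_yg_1=g_1=0$ has a nonsingular solution at $(x_1,x_2,y)=0$. It therefore has a nearby solution $(\bar x,\bar y)$ for all nearby data. Strict convexity of $f$ in $y$ gives $O(\bar x)=\{\bar y\}$, and MFCQ fails at this point. At neighbouring values of $y$, the kernel of $\partial_yg_1$ is $\{0\}$. Hence $(1,0)\in\Pi^2_0$, and Rockafellar's qualification fails as well.

Increasing $\bar x_1$ by $\epsilon$ gives $\bar y$ a residual of order $\epsilon$ and moves the feasible set away from it by a distance of order $\sqrt\epsilon$. Thus the exponent in Theorem 5(d) is also sharp on an open set of data.

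### 5.2 Min-Max Problem

When $F=-f$, the BLPP is the min-max problem with coupled constraints

$$
\min_{x\in C}\ \max_{y\in Y(x)}F(x,y).\tag{12}
$$

Here neither partial calmness nor uniqueness of the inner solution needs to be assumed.

**Corollary 3** *Let $(-F,g)$ be generic, and let the inner maximum in (12) be finite and continuous on $U$. Let $C\subset X$ be closed and convex, with normal cone $N_C$. If $x_0\in U$ is a local solution of (12), there are points $y^j\in O(x_0)$, multipliers $\pi^j\in\Pi^2(x_0,y^j)$, and weights $\lambda_j\ge0$, for $j=0,\dots,n$, such that*

$$
\sum_j\lambda_j=1,\qquad 0\in\sum_j\lambda_j\big[\nabla_xF(x_0,y^j)-\nabla_xg(x_0,y^j)^T\pi^j\big]+N_C(x_0).
$$

**Proof.** The objective in (12) is $-v$, which is locally Lipschitz by Theorem 1. Hence $0\in-\partial v(x_0)+N_C(x_0)$. Apply (6) and Carathéodory's theorem. □

## 6 Conclusion

For generic second level data, and over open sets where the follower is feasible, closedness of the feasible region of the BLPP already supplies the Lipschitz continuity and the multipliers needed by the marginal function formulation. A continuous response supplies the stronger properties that make the KKT formulation locally exact. A continuous feasible set map is characterized by the index condition.

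The results have several limits. All constraint functions are allowed to vary, so the theorems do not establish genericity within structured classes, such as problems with fixed network flow constraints. In case (A), the exceptional set is shown to be small only in the sense of category. Partial calmness remains a separate assumption in Theorem 4(i). Finally, Theorem 5 gives a pointwise test for all objectives at once. An equally explicit test for the continuity of one given marginal function would complement Theorem 1.
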